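# Rank Thresholds for the Factorized Form of an Extended SDP Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semi-definite program of Nie and Yuan, whose objective contains the term $\frac12\sum_{i=1}^{\ell}tr(H_iXW_iX)$ with $H_i,W_i\succeq0$, is considered in the factorized form $X=UU^T$. We ask how many columns $U$ needs, as a function of $\ell$, for every second-order point to solve the problem. We assume strict feasibility, a strictly convex objective with condition number $\kappa$, and a solution of rank at most $r$. If $W_i=H_i$ for all $i$, then $\ell r+\nu$ columns suffice for every $\kappa$, where $\nu$ is the largest number of positive eigenvalues of a linear combination of the constraint matrices. This number is best possible for every $\ell\ge2$. For general coefficients, no equality constraints and large $\kappa$, the worst-case number is $\Theta(r\log^2\kappa)$ for one term and $r\ge2$, at least of order $r\kappa^{1/6}$ for two or three terms, and $\Theta(r\kappa^2)$ for four or more.

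**key words:** Quadratic semi-definite programming, Burer-Monteiro factorization, spurious local minimizer, inertia.

## 1 Introduction

Many least squares problems over positive semi-definite matrices are instances of the extended SDP introduced by Nie and Yuan [7]:

$$(QSDP)\qquad \min\ q(X)=\langle C,X\rangle+\tfrac12Q(X)\quad s.t.\quad \langle A_i,X\rangle=b_i\ \ (i=1,\dots,m),\quad X\succeq0, \tag{1.1}$$

where

$$Q(X)=\sum_{i=1}^{\ell}tr(H_iXW_iX)=\langle\varphi(X),X\rangle,\qquad \varphi(X)=\frac12\sum_{i=1}^{\ell}(H_iXW_i+W_iXH_i). \tag{1.2}$$

All these matrices belong to the space $\mathcal S^n$ of real symmetric $n\times n$ matrices, and $H_i,W_i\succeq0$. Our $\varphi(X)$ is the symmetric part of the one in [7], which gives the same objective. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\lambda_j$ for the $j$-th largest eigenvalue, and $n_+$ for the number of positive eigenvalues.

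The interior point method of [7] solves a linear system of order $n^2+m$ in each iteration, and its analysis does not distinguish a small $\ell$ from a large one. When the solution has low rank, one can instead follow Burer and Monteiro [3] and solve

$$(BM_p)\qquad \min_{U\in\Re^{n\times p}}\ q(UU^T)\quad s.t.\quad\langle A_i,UU^T\rangle=b_i\ \ (i=1,\dots,m). \tag{1.3}$$

This problem is nonconvex, and its second-order points need not solve (1.1). For linear objectives, under regularity assumptions, $p(p+1)/2>m$ is generically sufficient to exclude such points [2] and is essentially necessary [11]. Well-conditioned quadratic objectives are treated in [9] and [13]. The closest result to ours is due to Zhang [12, Theorem 1.1]. If $m=0$, the objective is twice differentiable and strongly convex with condition number $\kappa$, and the solution has rank at most $r$, then all second-order points are optimal when

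$$p\ge r\quad\text{and}\quad p>\tfrac14(\kappa-1)^2r. \tag{1.4}$$

He also shows that this is sharp for $r=1$. Other bounds exploit a particular objective, for example the squared stress [4].

We ask whether the number of terms $\ell$ in (1.2) can replace $\kappa$ in (1.4). We know of no earlier study of this question. The following assumption is used throughout.

**Assumption 1.1** *Problem (1.1) has a feasible point $X\succ0$, and $Q(X)>0$ for all nonzero $X\in\mathcal S^n$.*

Then (1.1) has a unique solution $X^\star$, and there is $y^\star\in\Re^m$ such that

$$S^\star=C+\varphi(X^\star)-\sum_i y_i^\star A_i\succeq0,\qquad S^\star X^\star=0. \tag{1.5}$$

We let $r\ge1$ be a bound on the rank of $X^\star$, and $\kappa$ a bound on the condition number of $\varphi$ on $\mathcal S^n$. The *index* of the constraints is

$$\nu=\max_{y}\ n_+\Big(\sum_i y_iA_i\Big). \tag{1.6}$$

It is at most $\sum_i rank(A_i)$, and it is zero if $m=0$.

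When $W_i=H_i$ for all $i$, the answer is yes: $\ell r+\nu$ columns suffice, and for $\ell\ge2$ no smaller number does. For general coefficients we take $m=0$. With one term, the factor $\kappa^2$ in (1.4) can be replaced by $\log^2\kappa$, which is the right order for $r\ge2$. This case contains the energy of a Lyapunov equation [10] and the strictly convex semi-definite Procrustes problem [5]. With two terms a power of $\kappa$ is unavoidable, and with four terms the order in (1.4) cannot be improved.

Section 2 gives the optimality conditions for (1.3) and a way to construct non-optimal local minimizers. Sections 3, 4 and 5 deal with equal coefficients, a single term and several terms, respectively.

## 2 Optimality conditions and spurious points

Let $\mathcal L=\{D\in\mathcal S^n:\langle A_i,D\rangle=0,\ i=1,\dots,m\}$. A feasible $U$, with $X=UU^T$, is *stationary* if for some $y$

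$$SU=0,\qquad S=C+\varphi(X)-\sum_i y_iA_i. \tag{2.1}$$

It is a *second-order point* if, with the same $S$,

$$2\langle S,VV^T\rangle+Q(UV^T+VU^T)\ge0\quad\text{whenever } UV^T+VU^T\in\mathcal L. \tag{2.2}$$

A second-order point is *spurious* if $X\ne X^\star$. By a spurious local minimizer we mean a spurious point that is also a local minimizer of (1.3). The *threshold* of a class of problems is the least $p_0\ge1$ such that no problem in the class, of any order $n$, has a spurious point with $p\ge p_0$.

For a stationary point, $E=X-X^\star$ belongs to $\mathcal L$, so (1.5) and (2.1) give

$$Q(E)=\langle S-S^\star,E\rangle\le\langle S,E\rangle=-\langle S,X^\star\rangle. \tag{2.3}$$

The first lemma is standard, see [3] and [6].

**Lemma 2.1** *If $U$ is stationary and $X\ne X^\star$, then $S$ has a negative eigenvalue. If $U$ is spurious, then $rank(U)=p$.*

**Proof** The first claim follows from (2.3). If $s^TSs<0$ and $Uw=0$ with $w\neq0$, then $V=sw^T$ violates (2.2). **QED**

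As in [12] and [13], our examples are quadratics whose gradient vanishes at $X^\star$. The next lemma reduces their construction to an eigenvalue count.

**Lemma 2.2** *Let $Q$ be positive definite, $r<n$, $E\in\mathcal L$ and $S=\varphi(E)-\sum_i y_iA_i$. Let $T=range(S)$ have dimension $k\ge1$. Suppose that $K\succ0$, that $F$ is a matrix with columns in $T$, and that*

*(a) $E$ is negative definite on $T$, and $S\succeq-FF^T$;*

*(b) $Q(D)\ge tr(F^TDK^{-1}DF)$ for all $D\in\mathcal L$;*

*(c) $n_+(E-2K)\ge n-r$.*

*Then there are $C$ and $b$ such that $rank(X^\star)\le r$ and $(BM_{n-k})$ has a spurious local minimizer.*

**Proof** Let $E-2K$ be positive definite on a subspace $\mathcal N$ of dimension $n-r$. By (a), $\mathcal N\cap T=\{0\}$. Take a nonsingular $G$ whose first $n-r$ columns span $\mathcal N$ and whose last $k$ columns span $T$. The statement is unchanged if we apply $G^T(\cdot)G$ to $X,E,K$, apply $G^{-1}(\cdot)G^{-T}$ to $S,C,A_i,H_i,W_i$, and replace $F$ by $G^{-1}F$. So we may assume $G=I$.

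In blocks of sizes $n-k$ and $k$ we have $S=diag(0,S_{22})$ and $F=\binom{0}{F_2}$. For $\tau>0$ define

$$X^\star=-\binom{E_{12}}{E_{22}}E_{22}^{-1}\,(E_{21}\ \ E_{22})+\tau\,diag(0_{n-r},I_{r-k},0_k). \tag{2.4}$$

This matrix is positive semi-definite and has rank at most $r$. It solves (1.1) with $C=-\varphi(X^\star)$ and $b_i=\langle A_i,X^\star\rangle$. Moreover, $X=X^\star+E$ equals $diag(X_{11},0)$ with $X_{11}\succeq E_{11}+\tau\,diag(0,I_{r-k})$. Hence $X_{11}\succ2K_{11}$ for large $\tau$, and $U=\binom{X_{11}^{1/2}}{0}$ satisfies (2.1).

Since $K^{-1}\succeq diag(K_{11}^{-1},0)$, conditions (a) and (b) show that, for all $D\in\mathcal L$ and all $Y\succeq2K_{11}$,

$$Q(D)\ge tr(F_2^TD_{21}K_{11}^{-1}D_{12}F_2)\ge-2\langle S_{22},D_{21}Y^{-1}D_{12}\rangle. \tag{2.5}$$

With $D=UV^T+VU^T$ and $Y=X_{11}$, this is (2.2). Finally, let $\tilde U$ be feasible and close to $U$, and take $D=\tilde U\tilde U^T-X$ and $Y=X_{11}+D_{11}$. Because $rank(X+D)\le n-k$, we have $D_{22}=D_{21}Y^{-1}D_{12}$. Thus (2.5) gives $q(X+D)-q(X)=\langle S,D\rangle+\frac12Q(D)\ge0$. **QED**

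To pass from small to large ranks we use the matrix $\mathbf Q=\frac12\sum_i(H_i\otimes W_i+W_i\otimes H_i)$, whose restriction to $\mathcal S^n$ is $\varphi$. Each of its terms is positive semi-definite. A term with $W_i=H_i^{-1}$ has its eigenvalues in $[1,cond(H_i)]$.

**Lemma 2.3** *In Lemma 2.2 let $m=0$ and $\mathbf Q\succ0$, and replace (b) by*

*(b′) $H_1\succeq\gamma FF^T$ and $W_1\succeq\gamma^{-1}K^{-1}$ for some $\gamma>0$.*

*Then for every $j\ge1$ there is a problem with $m=0$, $\ell$ terms, condition number at most $cond(\mathbf Q)$ and $rank(X^\star)\le jr$, for which $(BM_{j(n-k)})$ has a spurious local minimizer.*

**Proof** Condition (b′) implies (b), as $tr(HDWD)$ is monotone in $H,W\succeq0$. Replace $H_i,W_i,E,S,F,K$ by their Kronecker products with $I_j$. This preserves (a), (b′) and (c), with $n,k,r$ multiplied by $j$. It changes only the multiplicities of the eigenvalues of $\mathbf Q$. **QED**

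## 3 The threshold for equal coefficients

In this section $\varphi(X)=\sum_{i=1}^\ell H_iXH_i$. This map preserves positive semi-definiteness and multiplies the rank by at most $\ell$. These two facts limit the rank of every non-optimal stationary point.

**Lemma 3.1** *If $W_i=H_i$ for all $i$, every stationary point with $X\ne X^\star$ satisfies $rank(U)\le\ell r+\nu-1$.*

**Proof** By (1.5) and (2.1),

$$M:=\varphi(X^\star)+\sum_i(y_i-y_i^\star)A_i=\varphi(X)+S^\star-S. \tag{3.1}$$

The first expression shows that $n_+(M)\le\ell r+\nu$. By Lemma 2.1 there is $s$ with $s^TSs<0$, and $s\notin range(U)$ because $SU=0$. For $x=u+\alpha s$ with $u\in range(U)$, the second expression gives

$$x^TMx\ge x^T\varphi(X)x-\alpha^2s^TSs. \tag{3.2}$$

If $\alpha\ne0$ this is positive, since $\varphi(X)\succeq0$. If $\alpha=0$ and $u\ne0$, then $X\succeq\epsilon uu^T$ for some $\epsilon>0$, so $u^T\varphi(X)u\ge\epsilon\sum_i(u^TH_iu)^2>0$. Hence $n_+(M)\ge rank(U)+1$. **QED**

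This argument uses no second-order information. Nevertheless, its bound is attained by local minimizers.

**Lemma 3.2** *Let $\ell\ge2$, $r\ge1$, $\nu\ge0$ and $n=\ell r+\nu$. There is a problem satisfying Assumption 1.1, with $W_i=H_i\succ0$, $m\le1$, index $\nu$ and $rank(X^\star)\le r$, for which $(BM_{n-1})$ has a spurious local minimizer.*

**Proof** In $\Re^\ell$ let $\mathbf 1$ be the vector of ones and $J=\mathbf 1\mathbf 1^T-I$. Let $P_i$ be the orthogonal projector onto $\{v:v_i=0,\ \mathbf 1^Tv=0\}$. For a large $t$ define

$$G_i(\tau)=\tau^2e_ie_i^T+\tau^{-1}P_i+\tau^{-2}I,\qquad H_i=G_i(t)\oplus G_i(t^2)\oplus\dots\oplus G_i(t^r)\oplus\sqrt{2/\ell}\,I_\nu. \tag{3.3}$$

If $\nu=0$, take $m=0$. Otherwise take the single constraint matrix $A_1=(e_1-e_2)(e_1-e_2)^T\oplus0\oplus\dots\oplus0\oplus(-I_\nu)$. The index is then $\nu$. As $A_1$ is indefinite, the constraint is strictly feasible for any $b_1$.

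The form $Q(D)$ is a sum of contributions from the separate blocks of $D$. For $j\le r$, the $j$-th diagonal block $Z$ contributes

$$\sum_{i=1}^\ell\big(\tau^4Z_{ii}^2+2\tau\|P_iZe_i\|^2\big)+2\|Z\|^2+O(\tau^{-2})\|Z\|^2,\qquad\tau=t^j, \tag{3.4}$$

where the last term is nonnegative. The first sum vanishes exactly when $Z$ has zero diagonal and each column is constant off the diagonal. By symmetry, this means that $Z$ is a multiple of $J$. The last diagonal block $Z$ contributes $2\|Z\|^2$. Every off-diagonal block $Z$ contributes at least $\sqrt{2/\ell}\,t^2\|Z\|^2$, because $G_i(\tau)\succeq\tau^2e_ie_i^T$, $G_i(\tau)\succeq\tau^{-2}I$ and $\sum_ie_ie_i^T=I$.

Let $\mathcal M=\{x_1J\oplus\dots\oplus x_rJ\oplus Z:\ x\in\Re^r,\ Z\in\mathcal S^\nu\}$. We have shown that, for some $c>0$ and all large $t$,

$$Q(D)\ge2\|D\|^2+ct\,dist(D,\mathcal M)^2,\qquad\text{and}\quad\lim_{t\to\infty}Q(D)=2\|D\|^2\ \text{ for }D\in\mathcal M. \tag{3.5}$$

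Let $\psi(B)$ be the minimizer of $\frac12Q(D)-\langle B,D\rangle$ over $\mathcal L$. The map $\psi$ is linear, and $\varphi(\psi(B))-B$ is orthogonal to $\mathcal L$. By (3.5), $\psi(B)$ stays bounded as $t\to\infty$, and each of its limit points lies in $\mathcal M\cap\mathcal L$ and minimizes $\|D\|^2-\langle B,D\rangle$ there. Thus $\psi\to\frac12\Pi$, where $\Pi$ is the orthogonal projector onto $\mathcal M\cap\mathcal L$.

Put $s=\mathbf 1\oplus\dots\oplus\mathbf 1\oplus0$ and $B_v=\frac12(sv^T+vs^T)$. We apply Lemma 2.2 with

$$E=-\psi(ss^T),\qquad S=-ss^T,\qquad F=s,\qquad v^TKv=\langle\psi(B_v),B_v\rangle+\|v\|^2/t. \tag{3.6}$$

For $D\in\mathcal L$ we have $v^TDs=\langle\varphi(\psi(B_v)),D\rangle$, so the Cauchy-Schwarz inequality gives $(v^TDs)^2\le Q(D)\,v^TKv$. The choice $v=K^{-1}Ds$ proves (b).

If $\nu=0$, then $\Pi(ss^T)=J\oplus\dots\oplus J$. If $\nu\ge1$, the equation of $\mathcal L$ within $\mathcal M$ is $2x_1+tr(Z)=0$. With $\omega=\|J\|^2$ we then obtain

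$$\Pi(ss^T)=\frac{\nu\omega}{4+\nu\omega}J\oplus J\oplus\dots\oplus J\oplus\frac{-2\omega}{4+\nu\omega}I_\nu. \tag{3.7}$$

In both cases $s^TEs$ has a negative limit. Also, the limit of $E$ is positive definite on $\mathcal N=\mathbf 1^\perp\oplus\dots\oplus\mathbf 1^\perp\oplus\Re^\nu$, which has dimension $n-r$. For $v\in\mathcal N$ the matrix $B_v$ is orthogonal to $\mathcal M$, so $v^TKv\to0$. Therefore (a) and (c) hold for large $t$. **QED**

**Theorem 3.3** *Under Assumption 1.1, let $W_i=H_i$ for $i=1,\dots,\ell$ and $rank(X^\star)\le r$. If*

$$p\ge\ell r+\nu, \tag{3.8}$$

*then every second-order point of $(BM_p)$ satisfies $UU^T=X^\star$. For all $\ell\ge2$, $r\ge1$ and $\nu\ge0$, the threshold of this class is exactly $\ell r+\nu$.*

**Proof** By Lemmas 2.1 and 3.1, a spurious point has $p=rank(U)<\ell r+\nu$. Lemma 3.2 provides one with $p=\ell r+\nu-1$. **QED**

In place of strict convexity, the proof of sufficiency needs only $\sum_iH_i\succ0$ and some solution of rank at most $r$ satisfying (1.5). Indeed, convexity alone shows that $S\succeq0$ implies optimality. For example, consider fitting $X\succeq0$ by least squares to $\ell$ given principal submatrices that cover the diagonal. If some solution has rank at most $r$, then every second-order point with $p\ge\ell r$ is optimal, whatever the data are.

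## 4 The threshold for a single term

From now on $m=0$, and $H_i$ may differ from $W_i$. We denote by $p^\star(\ell,r,\kappa)$ the threshold of the problems with at most $\ell$ terms, $rank(X^\star)\le r$ and condition number at most $\kappa$.

Let $\ell=1$. Assumption 1.1 implies $H_1,W_1\succ0$. Let $x,z$ be unit generalized eigenvectors of $(H_1,W_1)$ for the largest and smallest eigenvalues, and suppose that the ratio $\chi_0$ of these eigenvalues exceeds 1. Then $x^TH_1z=x^TW_1z=0$, so

$$Q(xz^T+zx^T)\ge(x^TH_1x)(z^TW_1z)=\sqrt{\chi_0\,Q(xx^T)\,Q(zz^T)}. \tag{4.1}$$

As $\|xz^T+zx^T\|^2\le4$, it follows that $\chi_0\le16\kappa^2$. Congruences preserve ranks and spurious points. For upper bounds we may therefore assume

$$\varphi(X)=HX+XH,\qquad I\preceq H\preceq\chi I,\qquad\chi=16\kappa^2. \tag{4.2}$$

Then $2\|D\|^2\le Q(D)\le2\chi\|D\|^2$.

The solution of $HY+YH=B$ is $\int_0^\infty e^{-tH}Be^{-tH}dt$, so it is monotone in $B$. Bounds on the decay of its eigenvalues go back to Penzl [8]. We use the following one, due to Beckermann and Townsend [1, Theorem 2.1 and Corollary 3.2].

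**Lemma 4.1** *Let $I\preceq H\preceq\chi I$ with $\chi>1$, and let $HY+YH=B$, where $B\succeq0$ has rank at most $r$. For $i\ge1$ and $j\ge0$ such that $i+jr$ does not exceed the order of $Y$,*

$$\lambda_{i+jr}(Y)\le4\exp\big(-\pi^2j/\log(4\chi)\big)\,\lambda_i(Y). \tag{4.3}$$

We compare this decay with the lower bound on $\lambda_p(X)$ that follows from (2.2).

**Lemma 4.2** *Let $m=0$ and $\ell=1$. If $(BM_p)$ has a spurious point, then $r\ge2$ and $p<r(3+\log^2(8\kappa))$.*

**Proof** Assume (4.2), let $U$ be spurious and put $E=X-X^\star$. Suppose first that $X^\star=zz^T$. By (2.3), $z^TSz<0$. Hence $S$ is negative semi-definite on $range(X)+\Re z$, a subspace that contains $range(E)$. Compressing $HE+EH=S-S^\star$ to this subspace and using monotonicity, we get $E\preceq0$. So $X$ is a multiple of $zz^T$. Since $SX=0$ and $Sz\ne0$, we have $X=0$, contrary to Lemma 2.1. Thus $r\ge2$.

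Let $\sigma=\lambda_p(X)>0$. Let $-\lambda<0$ be the least eigenvalue of $S$, with unit eigenvector $s\perp range(U)$. In (2.2) take $V=sw^T$, where $\|w\|=1$ and $\|Uw\|^2=\sigma$. This gives $\lambda\le2\chi\sigma$.

Partition all matrices according to $range(X)\oplus\ker(X)$. Then $S=diag(0,S_{22})$, $E_{21}=-X^\star_{21}$ and $E_{22}=-X_{22}^\star$. By (2.3), $2\|E\|^2\le\lambda\,tr(X^\star_{22})\le\lambda\sqrt r\,\|E\|$. Therefore

$$\|E\|\le\chi\sigma\sqrt r. \tag{4.4}$$

The leading block of $\varphi(E)=S-S^\star$ gives $H_{11}E_{11}+E_{11}H_{11}\preceq B$, where $B$ is the positive part of $-(H_{12}E_{21}+E_{12}H_{21})$. The quadratic form of the latter matrix vanishes on $\ker(E_{21})$, which has codimension at most $r$. So $rank(B)\le r$. We also have $\|B\|\le2\chi\|E\|$.

Let $Y\succeq0$ solve $H_{11}Y+YH_{11}=B$. Then

$$X_{11}\preceq Y+X^\star_{11},\qquad\lambda_r(Y)\le\frac{\|Y\|}{\sqrt r}\le\frac{\|B\|}{2\sqrt r}\le\chi^2\sigma. \tag{4.5}$$

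Put $j=\lfloor p/r\rfloor-2$, so that $p<(j+3)r$. We may assume $j\ge0$. Weyl's inequality and Lemma 4.1 give

$$\sigma\le\lambda_{p-r}(Y)\le\lambda_{r+jr}(Y)\le4\chi^2\sigma\exp\big(-\pi^2j/\log(4\chi)\big). \tag{4.6}$$

Hence $j\le\pi^{-2}\log(4\chi)\log(4\chi^2)\le8\pi^{-2}\log^2(8\kappa)<\log^2(8\kappa)$. **QED**

Both logarithms are needed as soon as $r=2$.

**Lemma 4.3** *Let $\kappa$ exceed a suitable absolute constant, and let $N=\lfloor\log^2\kappa/(10\pi^2)\rfloor$. Then $p^\star(1,r,\kappa)>\lfloor r/2\rfloor N$ for all $r\ge2$.*

**Proof** Put $\delta=5\pi^2/\log\kappa$, $\beta=\kappa^{1/10}$ and $n=N+2$. Define

$$H=diag(1,9,\sqrt\kappa e^{\delta},\dots,\sqrt\kappa e^{N\delta}),\qquad v=(\tfrac12,0,\beta,\dots,\beta)^T,\qquad w=(1,1,0,\dots,0)^T. \tag{4.7}$$

Take $H_1=2I$ and $W_1=H$. Then $\varphi(X)=HX+XH$ and $cond(\mathbf Q)\le\kappa$. Let $S=vv^T-ww^T$, $E=\varphi^{-1}(S)$, $F=w$ and $K=H^{-1}$. Condition (b′) holds with $\gamma=1$.

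We have $E_{ij}=S_{ij}/(H_{ii}+H_{jj})$. The leading $2\times2$ block of $E$ is the negative definite matrix

$$-\begin{pmatrix}3/8&1/10\\1/10&1/18\end{pmatrix},$$

and all other entries are $O(\beta^2/\sqrt\kappa)$. So $(v\ w)^TE\,(v\ w)$ differs from a fixed negative definite matrix by $O(N^2\beta^4/\sqrt\kappa)=o(1)$. This proves (a) for large $\kappa$.

The trailing $N\times N$ block of $H^{1/2}(E-2K)H^{1/2}$ is $\frac12\beta^2G-2I$, where $G_{ij}=\mathrm{sech}(\delta(i-j)/2)$. By Poisson summation, the symbol of the Toeplitz matrix $G$ satisfies, for $|\theta|\le\pi$,

$$\sum_{k\in\mathbb Z}\mathrm{sech}\frac{\delta k}{2}\,\cos k\theta=\frac{2\pi}{\delta}\sum_{k\in\mathbb Z}\mathrm{sech}\frac{\pi(\theta+2\pi k)}{\delta}\ge\frac{2\pi}{\delta}e^{-\pi^2/\delta}=\frac{2\pi}{\delta\beta^2}. \tag{4.8}$$

The block is therefore at least $(\pi/\delta-2)I$, which is positive definite for large $\kappa$. So (c) holds with rank bound 2. Now apply Lemma 2.3 with $j=\lfloor r/2\rfloor$. **QED**

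The last two lemmas give the following result.

**Theorem 4.4** *For $m=0$ we have $p^\star(1,1,\kappa)=1$ for every $\kappa$. For $r\ge2$ and large $\kappa$,*

$$p^\star(1,r,\kappa)=\Theta(r\log^2\kappa), \tag{4.9}$$

*with absolute constants.*

## 5 The threshold for several terms

We now construct operators with eigenvalue 1 whose eigenvector is a nonsingular matrix with just one negative eigenvalue. A spectral gap will make $E=-\varphi^{-1}(FF^T)$ close to a multiple of this eigenvector. All constants in this section are absolute.

**Lemma 5.1** *For every even $n\ge4$, the hypotheses of Lemma 2.3 can be met with $\ell=2$, $r=k=1$ and $cond(\mathbf Q)=O(n^6)$.*

**Proof** Let $\Sigma=diag(-1,1,\dots,1)$. Let $R_1$ be the permutation matrix that exchanges the coordinates $(2,3),(4,5),\dots,(n-2,n-1)$. Let $P_\pm$ be the orthogonal projectors onto its $\pm1$ eigenspaces within $e_1^\perp$. Define

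$$B_+=(e_1+2e_2,\ e_3+e_4,\dots,e_{n-1}+e_n),\qquad B_-=(2e_1+e_2,\ e_3-e_4,\dots,e_{n-1}-e_n),$$

and, for $t\ge1$,

$$H_1=t^2e_1e_1^T+tP_++P_-,\qquad W_1=H_1^{-1},\qquad H_2=tB_+B_+^T,\qquad W_2=B_-B_-^T. \tag{5.1}$$

The eigenvalues of $\mathbf Q$ lie between 1 and $O(t^2)$. Since $\Sigma$ commutes with $H_1$ and $B_+^T\Sigma B_-=0$, we have $\varphi(\Sigma)=\Sigma$.

Define $R_2$ by $R_2B_\pm=\pm B_\pm$. It exchanges the coordinates $(3,4),\dots,(n-1,n)$, and it acts on the first two by a fixed matrix with $R_2e_1=-(5e_1+4e_2)/3$.

Suppose $Q(D)\le t$. The first term of $Q$ shows that the blocks of $D$ between different eigenspaces of $H_1$ have norm at most 1. The second gives $\|B_+^TDB_-\|\le1$. The matrix $(B_+\ B_-)$ and its inverse have bounded spectral norms, and $\Sigma R_i=R_i^T\Sigma$. So $Z=D+D_{11}\Sigma$ satisfies

$$\|Ze_1\|=O(1),\qquad\|ZR_i-R_i^TZ\|=O(1),\quad i=1,2. \tag{5.2}$$

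The formula for $R_2e_1$ now gives $\|Ze_2\|=O(1)$. For $2\le j<n$ we have $e_{j+1}=R_ie_j$ with $i=1$ or $2$. Hence

$$\|Ze_{j+1}\|\le\|Ze_j\|+\|(ZR_i-R_i^TZ)e_j\|+O(|Z_{1j}|+|Z_{2j}|). \tag{5.3}$$

By (5.2) and the symmetry of $Z$, the squares of these increments sum to $O(1)$. Every column of $Z$ thus has norm $O(\sqrt n)$, and $\|Z\|=O(n)$. It follows that the eigenvalues of $\varphi$ on $\Sigma^\perp$ are at least $ct/n^2$ for some $c>0$.

Take $F=e_1$, $E=-\varphi^{-1}(e_1e_1^T)$ and $K=H_1/t^2$. Then (b′) holds with $\gamma=t^2$. Moreover $\|E-\Sigma/n\|\le n^2/(ct)$, and $K\preceq I/t$ on $e_1^\perp$. So (a) and (c) hold when $t$ is a sufficiently large constant multiple of $n^3$. **QED**

To reach the exponent in (1.4), we replace the path of coordinates by a binary tree.

**Lemma 5.2** *For every large integer $d$, the hypotheses of Lemma 2.3 can be met with $\ell=4$, $r=k=1$, $n=2^d+1$ and $cond(\mathbf Q)=O(2^{d/2})$.*

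**Proof** Take a tree with levels $0,\dots,d$, in which the root $a$ has one child and every other inner vertex has two. Add a vertex $s$, joined to $a$ by two parallel edges. The $2^d+1$ vertices index the coordinates. Define $z$ by $z_s=-1$ and

$$z_v=2^{-j/2-\min(j,d-j)/8}\quad\text{for }v\text{ on level }j. \tag{5.4}$$

Then $1\le\|z\|=O(1)$, and $z_v\ge2^{-d/2}$ for $v\neq s$.

For the edge $e$ from a parent $u$ to a child $v$, put $\theta_v=z_v/z_u\le2^{-3/8}$ and

$$f_e=e_v+\sqrt{\theta_v}\,e_u,\qquad g_e=e_v-\sqrt{\theta_v}\,e_u.$$

For one of the parallel edges put $f_e=g_e=e_s+e_a$, and for the other put $f_e=g_e=e_s-e_a$. Colouring greedily from $s$ downwards splits the edges into three matchings $\mathcal E_2,\mathcal E_3,\mathcal E_4$. With $t=5\|z\|^22^{d/2}$, define

$$H_1=I+(t-1)e_se_s^T,\quad W_1=H_1^{-1},\quad H_i=t\sum_{e\in\mathcal E_i}f_ef_e^T,\quad W_i=\sum_{e\in\mathcal E_i}g_eg_e^T\quad(i=2,3,4). \tag{5.5}$$

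The eigenvalues of $\mathbf Q$ lie in $[1,13t]$.

For $i\ge2$, the $i$-th term of $Q(X)$ is $t\sum_{e,e'\in\mathcal E_i}(f_e^TXg_{e'})^2$. The summands with $e\ne e'$ involve only off-diagonal entries of $X$. A tree edge $e=e'$ gives $(X_{vv}-\theta_vX_{uu})^2$. The two parallel edges together give $2(X_{ss}+X_{aa})^2+8X_{sa}^2$. Thus $Q$ contains no product of a diagonal and an off-diagonal entry. So $\varphi$ preserves the diagonal matrices, and it acts on them as $I+tM$, where

$$x^TMx=2(x_s+x_a)^2+\sum_{u\to v}(x_v-\theta_vx_u)^2,\qquad Mz=0. \tag{5.6}$$

Suppose $x_s=0$ and $x^TMx\le1$, and let $\xi_j$ be the norm of the part of $x$ on level $j$. Then $\xi_0\le1$ and $\xi_j\le2^{1/8}\xi_{j-1}+1$, so $\|x\|=O(2^{d/8})$. Any vector can be brought to $x_s=0$ by adding a multiple of $z$. Hence the eigenvalues of $M$ on $z^\perp$ are at least $c2^{-d/4}$ for some $c>0$, and

$$E=-\varphi^{-1}(e_se_s^T)=diag(z/\|z\|^2+\rho),\qquad\|\rho\|=O(2^{-d/4}). \tag{5.7}$$

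Both $M$ and $z$ are invariant under the automorphisms of the rooted tree, so $\rho$ is constant on each level. For $v$ on level $j$ this gives

$$|\rho_v|\le2^{(1-j)/2}\|\rho\|=O(2^{d/16-d/4})\,z_v.$$

For large $d$ we conclude that $E_{ss}<0$, and that $E_{vv}\ge z_v/(2\|z\|^2)>2/t$ for all $v\ne s$. Conditions (a), (b′) and (c) therefore hold with $F=e_s$, $K=H_1/t$ and $\gamma=t$. **QED**

**Theorem 5.3** *Let $m=0$. There are absolute constants $c,\kappa_0>0$ such that, for all $r\ge1$ and $\kappa\ge\kappa_0$,*

$$c\,r\kappa^{1/6}\le p^\star(\ell,r,\kappa)\le r\kappa^2\quad(\ell=2,3),\qquad c\,r\kappa^2\le p^\star(\ell,r,\kappa)\le r\kappa^2\quad(\ell\ge4). \tag{5.8}$$

**Proof** The upper bounds follow from Zhang's condition (1.4). For the lower bounds, take the largest $n$ in Lemma 5.1, or the largest $d$ in Lemma 5.2, for which the stated bound on $cond(\mathbf Q)$ is at most $\kappa$. Then apply Lemma 2.3 with $j=r$. **QED**

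## 6 Conclusion

The number of terms in the quadratic form of Nie and Yuan has been related to the number of columns needed in the factorized problem, under strict convexity and strict feasibility. For equal coefficients and $\ell\ge2$ the threshold is exactly $\ell r+\nu$, independently of the order and the condition number. For general coefficients and no equality constraints, its order for large $\kappa$ has been found for one term and for four or more. For two and three terms we have proved that it grows polynomially in $\kappa$, but we have not determined the exponent, which lies between $1/6$ and $2$.
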